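# The Expressive Power of Size-Bounded and Weakly Reducing Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal Graph System (FGS) is a logic programming language whose terms are graphs. Its size-bounded and weakly reducing programs are the hypotheses of the knowledge discovery system KD-FGS. We determine exactly which classes of graphs these programs define when auxiliary labels are available.

Let $n$ be the number of vertices and edges of a graph, and let $s(n)=n\log(n/\log^2 n)$. A class has a size-bounded program if and only if a nondeterministic machine recognizes it within $s(n)+O(n)$ bits, the input included. It has a weakly reducing program if and only if its members of size $n$ can be listed in time $2^{s(n)+O(n)}$. In particular, the latter classes are closed under complement. Moreover, for graphs with one vertex label, every definable class can be defined on all graphs with sufficiently many vertices by three rules, and two rules are not enough.

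## 1 Introduction

A discovery system can find only what its hypotheses can express. This matters especially for a system that may refute its hypothesis space, since a refutation is informative only if we know what the space contains.

Uchida, Shoudai and Miyano [17] introduced FGS and showed that its regular programs correspond to hyperedge replacement grammars. Miyahara et al. [13] based KD-FGS on two larger families, the size-bounded and the weakly reducing programs. Following Mukouchi and Arikawa [14], they proved that both are refutably inferable when the number of rules is bounded. They explored by experiments which graph theoretical notions these programs represent, and left open whether two-terminal series parallel (TTSP) graphs have a size-bounded program.

In this paper we settle the representability problem for all classes of graphs. Up to $O(n)$, the quantity
$$s(n)=n\log n-2n\log\log n$$
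is the logarithm of the number of graphs of size $n$. We show that size-bounded programs have exactly the power of nondeterministic computation in this many bits (Theorem 1). Weakly reducing programs define exactly the classes that can be listed in amortized time $2^{O(n)}$ per graph of size $n$ (Theorem 2). For graphs with one vertex label, a bound of three or more on the number of rules affects only the graphs with few vertices (Theorem 3).

The closest earlier result is for strings: length-bounded elementary formal systems with auxiliary symbols define the context-sensitive languages [1]. Shapiro [15] related logic programs to alternation. Van Emde Boas [8] showed that $O(n)$ pointers can store $n\log n$ bits, and Courtehoute and Plump [3] carried this over to graph programs with control constructs. Those two simulations start from an ordered input and allocate new memory. A weakly reducing program receives an unordered graph and cannot enlarge it by a single edge. Moreover, labels add only $O(n)$ bits of capacity, so no constant factor may be lost anywhere.

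For Theorem 2 we adapt the simulation of random access by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [10, 11]. Theorem 3 has a precedent in the universality of one recursive Horn clause [4], where terms may grow without bound.

Section 2 fixes the definitions. Section 3 proves the upper bounds, and Section 4 converts machines into programs. Section 5 reduces the number of rules to three. Section 6 draws consequences for KD-FGS.

## 2 FGS as a Language for Classes of Graphs

Graphs are finite, nonempty, undirected and loopless. Their vertices and edges are labeled, and parallel edges are allowed. Logarithms have base 2, and estimates are for large $n$.

We use the definitions of [13]. A *term graph* is a graph together with *variables*, which are labeled lists of distinct vertices. We write $x(u,v,\dots)$ for a variable with label $x$, and $f+g$ for the superposition of $f$ and $g$ on their commonly named vertices. The *size* $|g|$ counts vertices, edges and variables.

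A *binding* for $x$ is a graph, not necessarily connected, with a list of *ports*. Its *items* are its edges and its non-port vertices. Every binding must have at least one item. A substitution replaces each variable by a fresh copy of its binding, glued at the ports. The labels of the ports in the binding are ignored.

The size $\|A\|$ of an atom $A=p(g_1,\dots,g_r)$, $r\ge1$, is the total size of its arguments, and $o(x,A)$ is the number of its variables labeled $x$. By [13, Lemma 1], a rule $A\leftarrow B_1,\dots,B_m$ is

- *weakly reducing* if and only if $\|A\|\ge\|B_i\|$ and $o(x,A)\ge o(x,B_i)$ for all $i$ and $x$;
- *size-bounded* if and only if $\|A\|\ge\sum_i\|B_i\|$ and $o(x,A)\ge\sum_i o(x,B_i)$ for all $x$.

The size inequalities then hold in every ground instance. A *fact* is a rule with $m=0$.

Fix nonempty finite sets $\Sigma_0$ and $\Lambda_0$ of *data labels* for vertices and edges. A *data graph* uses only these labels. A *class* is a set of data graphs closed under isomorphism. A program $\Gamma$ may use finitely many further, *auxiliary* labels. It *defines* a class $\mathcal L$ if the graphs $G$ with $p(G)$ in its least Herbrand model are exactly the members of $\mathcal L$. Thus it must reject every graph that contains an auxiliary label.

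**Codes.** Let $G$ have $V$ vertices, numbered $0,\dots,V-1$, and $E$ edges. Put $n=V+E$. Represent an edge $ij$, $i<j$, with label $\lambda\in\{0,\dots,|\Lambda_0|-1\}$ by the number
$$|\Lambda_0|\bigl(j(j-1)/2+i\bigr)+\lambda .$$
Sort these numbers as $x_1\le\dots\le x_E$. Put
$$b=\max\{0,\lceil\log(V^2/n)\rceil\},\qquad x_i=h_i2^b+l_i,\quad 0\le l_i<2^b .$$
The *high parts* $h_i$ are less than $|\Lambda_0|n$. The string $\mathrm{code}(G)$ consists of

- $V$ and $E$ in unary, followed by the vertex labels;
- a string of $(|\Lambda_0|+1)n$ bits with ones at the positions $h_i+i$;
- the *low parts* $l_1,\dots,l_E$, with $b$ bits each.

This is the Elias–Fano code [7]. It is self-delimiting and has length $Eb+O(n)$.

**Lemma 1.** *If $V+E\le n$, then $Eb+\frac V2\log n\le s(n)+O(n)$. The number of data graphs of size $n$, numbered or up to isomorphism, is $2^{s(n)\pm O(n)}$.*

*Proof.* The inequality is clear if $b=0$. Otherwise put $k=n/V$ and $y=(\log n)/k$. The left side is at most
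$$n\Bigl(1-\frac1k\Bigr)(\log n-2\log k+1)+\frac{ny}{2}\ \le\ s(n)+n\Bigl(2\log y-\frac y2+3\Bigr),$$
and $2\log y-y/2$ is bounded above.

The codes now give the upper bound on the number of graphs. For the lower bound take $V=\lceil n/\log n\rceil$. There are at least $(V^2/3n)^{n-V}/V!\ge 2^{s(n)-O(n)}$ non-isomorphic simple graphs with $V$ vertices and $n-V$ edges. ∎

An *in-place machine* is a Turing machine with a binary main tape and an auxiliary tape. The main tape initially holds $\mathrm{code}(G)$ followed by zeros, and may be overwritten. The machine uses at most $s(n)+O(n)$ main cells and $O(n)$ auxiliary cells. It *recognizes* $\mathcal L$ if it accepts exactly the numbered members of $\mathcal L$. We use both nondeterministic and alternating [2] machines.

A class is *listable* if a random access machine (RAM), given $n$, lists the codes of all its numbered members of size $n$ in time $2^{s(n)+O(n)}$. Words have $O(n\log n)$ bits, and the operations on words are computable in polynomial time.

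## 3 Evaluating FGS Programs in Place

We store a list of ground atoms as the disjoint union of their arguments, each argument occupying an interval of vertex numbers. We use the code above, over the labels of the program, with an upper bound on the total size in the role of $n$. Interval boundaries and predicate symbols take $O(n)$ further bits.

A *split* of a ground atom along the head of a rule embeds the vertices and edges of the head into the corresponding arguments. It then assigns every remaining vertex and edge to a variable of the same argument. Each variable must receive an item, and the ends of each of its edges must be its ports or vertices assigned to it. A split is described by $O(n)$ bits.

The split is *valid* if variables with equal labels receive isomorphic bindings. Valid splits are precisely the ways of obtaining the atom as an instance of the head. Two variables receive disjoint sets of vertices, so an isomorphism between their bindings is described by $\frac V2\lceil\log n\rceil$ bits. Lemma 1 leaves room for it.

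**Lemma 2.** *A class defined by a size-bounded program is recognized by a nondeterministic in-place machine.*

*Proof.* The machine maintains the list of atoms still to be proved, starting from $p(G)$. Their total size never exceeds $n$.

The code consists of $O(n)$ bits and an array of fixed width. By shifting this array, the machine can insert or delete an edge, add or remove an isolated last vertex, and adjust $b$, all in place. It exchanges the numbers of two vertices by moving their edges one at a time through a temporary vertex.

In one step the machine guesses an atom, a rule and a split. It checks validity by guessing, verifying and erasing one isomorphism at a time. Since $o(x,A)\ge\sum_i o(x,B_i)$, each variable of the body can take over the items of a different variable of the head. The machine creates the vertices and edges of the body, reattaches these items, deletes the rest of the old atom, and sorts the vertices into intervals. The size stays at most $n+O(1)$. It accepts when the list is empty. ∎

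**Lemma 3.** *A class defined by a weakly reducing program is listable.*

*Proof.* A proof of an atom of size $n$ uses only atoms of size at most $n$. Enumerate these numbered atoms and all their splits, and test validity by trying all bijections. For given $V$ and $E$ this takes time $2^{Eb+O(n)}n^{V/2}\le 2^{s(n)+O(n)}$.

Each valid split yields a propositional Horn clause on codes of atoms, where the body atoms are numbered arbitrarily. The least model of these clauses consists of the codes of the provable atoms, and it is computable in linear time [5]. ∎

The usual simulation of time $T$ by alternating space stores both a time and an address, which takes about $2\log T$ bits. We can afford only $\log T+O(n)$. The next proof uses single-use memory and a butterfly routing network, as in [10, 11], with names that can be updated in place.

**Lemma 4.** *A listable class is recognized by an alternating in-place machine.*

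*Proof.* Pad all codes of size $n$ to a common length $\ell=s(n)+O(n)$, and let the RAM build a membership table indexed by them.

*Single-use memory.* We turn the computation into a sequence of records $r_0,r_1,\dots$ of $n^{O(1)}$ bits. The record $r_t$ contains $t$ and a requested address $a_t$, and $r_{t+1}$ is computed in polynomial time from $r_t$ and $r_{a_t}$.

Keep the RAM's memory as a binary trie. Each trie node is stored in a record and is addressed by the number of that record. For each access, read the nodes on the path from the root, and then write fresh copies of them. The old nodes are never referenced again, so no record is requested twice. The overhead is polynomial in $n$.

Choose $w=s(n)+O(n)$ so that the table is complete before time $2^{w-2}$ and a lookup takes fewer than $2^{w-2-\ell}$ steps. Then look up all $\gamma\in\{0,1\}^\ell$ in turn, waiting as necessary, so that the record with the $w$-bit number $01\gamma1\cdots1$ contains the entry of $\gamma$. All times are below $2^{w-1}$. A step that needs no record requests $2^{w-1}+t$, whose record is blank by convention. Thus the $a_t$ are distinct $w$-bit strings.

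*Routes.* Let $A_i(t)$ be the first $i$ bits of $a_t$. Let $p_i(t)<2^{w-i}$ be the number of $t'<t$ with $A_i(t')=A_i(t)$. The *route* of $t$ passes through the *stations*
$$N_i(t)=(i;\ A_i(t),\ p_i(t)),\qquad 0\le i\le w.$$
Between $N_i(t)$ and $N_{i+1}(t)$ it passes through
$$N_{i,k}(t)=\bigl(i,k;\ A_{i+1}(t),\ \lfloor p_i(t)/2^k\rfloor,\ p_{i+1}(t)\bmod 2^k\bigr),\qquad 0\le k\le w-i .$$
Each such *name* is a tag of $O(\log w)$ bits followed by a string of at most $w+1$ bits. The string is $t$ at the first station and $a_t$ at the last. Consecutive strings differ by inserting, changing or deleting at most one bit.

Different routes are disjoint. This is clear for stations. If $t'<t$ and $N_{i,k}(t')=N_{i,k}(t)$, then
$$0<p_{i+1}(t)-p_{i+1}(t')\le p_i(t)-p_i(t')<2^k,$$
contradicting $p_{i+1}(t)\equiv p_{i+1}(t')\pmod{2^k}$.

*Local deductions.* For each $t$, take a node with string $t$ and value $r_t$. For each name on the route of $t$, take a *forward* and a *backward* node. The backward value is $r_{a_t}$. The forward value at $N_i(t)$ and $N_{i,k}(t)$ is $(a_t,p_i(t),n_0,n_1)$, where $n_j$ counts the $t'\le t$ whose address begins with $A_i(t)j$. This value determines the next name, because $p_{i+1}(t)=n_j-1$ for the next bit $j$ of $a_t$.

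Values are deduced as follows.

1. The record $r_0$ is computed from $n$. The record $r_{t+1}$ follows from $r_t$ and the backward value at $N_0(t)$.
2. The forward value at $N_0(t)$ follows from $r_t$ and, if $t>0$, the forward value at $N_0(t-1)$.
3. Any other forward value follows from a forward value that leads to its name. At a station $(i;A,p)$ with $p>0$, we also use the counters at $(i;A,p-1)$.
4. The backward value at $N_w(t)$ follows from the forward value there and, unless it is blank, $r_{a_t}$. At an earlier name, it follows from the forward value there and the backward value at the next name.

By disjointness, only the intended nodes and values can be deduced. By induction on $t$, all of them can be. A deduction has at most two premises and is checked in time $n^{O(1)}$. The string of each premise arises from that of the conclusion by at most one bit operation or by subtracting 1. So, given the conclusion, a premise is specified by $O(\log n)$ bits.

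*The machine.* It verifies claims of the form "bit $j$ of the value of node $\nu$ is $\epsilon$", with $\nu$ on the main tape. It guesses the premises. It then verifies universally that each premise has a first bit, and that the polynomial-time check approves the deduction and yields the claimed bit.

For the check it uses the alternating evaluation of a computation tableau [2]. This needs $O(\log n)$ space, and each branch ends with at most one query to an input bit. Bits of $\nu$ are read from the tape. A bit of a premise becomes a new claim, whose name is written over $\nu$.

Induction on accepting trees shows that every accepted claim concerns a deducible node and is true. Induction on deductions gives the converse. The machine starts with the claim that the record $01\gamma1\cdots1$ reports membership, where $\gamma$ is its padded input. ∎

## 4 Constructing an FGS Program from a Machine

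A program can make room for a control unit only by removing a part $Y$ of its input. Our simulation guesses $Y$ and leaves its guess behind, where a fact can check it. We first describe the simulation by local moves.

A *configuration* is a graph with two specially labeled *hubs* $\alpha,\beta$ and a set $U$ of *marked* vertices. Marked vertices have distinct auxiliary labels, each standing for a data label. The other vertices are *ordinary* and have data labels.

A *move* has vertices $\alpha,\beta,\delta,1,\dots,k$, a data label for $\delta$, and three collections $L,R,R'$ of $c$ items each. An item is an edge between two of these vertices or an additional isolated ordinary vertex. The numbers $k,c\ge1$ are the same for all moves of a system.

To apply a move, place $\delta$ on an ordinary vertex with the required label. Place $1,\dots,k$ on any further distinct non-hub vertices. Remove $L$, after which $\delta$ must be isolated. Adding $R$ and $R'$, respectively, gives the two successors.

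Unused size is kept as specially labeled *spare* edges between the hubs. Discarding a spare edge is also a step. A configuration *leads to* $F$ if it is the root of a finite tree of steps all of whose leaves are isomorphic to $F$.

The *control unit* consists of the hubs, an edge between them whose label is a state, and $k+1$ ordinary *dummy* vertices attached to $\alpha$ by auxiliary edges. Let $Z$ be a graph whose vertices are ordinary or marked, and let $Y$ consist of data edges on $U$ and isolated ordinary vertices. Write $|Y|$ for the number of these items. We use two configurations.

- $I(Z)$ is the disjoint union of $Z$ and the control unit in its initial state, with $D$ spare edges.
- $F(U,Y,e)$ consists of the control unit in its final state, the vertices $U$ and the items $Y$. Each vertex of $U$ has one *flag* edge to $\alpha$, whose auxiliary label names the data label of that vertex. Between the hubs there are $|Y|$ *tally* edges, $e$ *parameter* edges and $c+1$ spare edges.

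Let $G=Z+Y$, with the marks replaced by their data labels. For use in Section 5, an in-place machine may also receive a parameter $e\le n$ on its auxiliary tape.

**Lemma 5.** *For every alternating in-place machine $\mathcal A$ there are a finite set of moves and a constant $D$, independent of $U$, $Y$ and $e$, with the following properties.*

*(a) If $I(Z)$ leads to $F(U,Y,e)$, then $G$ is a data graph and $\mathcal A$ accepts some numbering of $G$ with parameter $e$.*

*(b) For every $m$ there is an $N$ such that the following holds when $|U|,|Y|,e\le m$. Let $G$ be a data graph accepted with parameter $e$ under every numbering. Suppose that $G$ has at least $N$ vertices, or that $|U|\le2$ and $|G|\ge N$. Then $I(Z)$ leads to $F(U,Y,e)$ through configurations with at least $c+1$ spare edges.*

*If $\mathcal A$ is nondeterministic, then $R=R'$ in every move.*

```
procedure Simulate;
begin
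1   load the vertices of Z into the spine, one at a time;
2   any number of times, replace two equal loaded edges by one double edge;
3   set up the registers;
4   guess Y and e;
5   move the loaded edges into a bag;
6   convert the bag into an array that holds code(G);
7   run the machine on the array;
8   if it accepts then remove the bags, links, pointers and spine,
        and enter the final state
end.
```
**Fig. 1.** Simulate: the procedure carried out by the moves.

*Proof.* We implement Fig. 1. The state edge sequences the instructions. Each instruction involves boundedly many vertices, and it gives one move for each way in which they may coincide. Spare edges pad $L,R,R'$ to $c$ items, and dummies fill unused positions. If a dummy serves as $\delta$, its edge is removed and restored. A failed test *blocks*, meaning that no move applies. We use $R\ne R'$ only for universal steps of $\mathcal A$.

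*Pointers and the spine.* A *pointer* is an edge from $\alpha$ with its own label. To delete the vertex under a pointer, place $\delta$ on it, remove the pointer, and then remove an isolated vertex with the same label. This succeeds only if the vertex is ordinary and has no other edge. Creation is the reverse operation. Up to isomorphism, the choice among isolated vertices with equal labels is immaterial.

The *spine* is a path $\sigma_0=\beta,\sigma_1,\dots,\sigma_r$ whose other vertices are newly created. It has size $2r$. Its edges and the pointers on it carry their positions modulo 3, so pointers can walk in either direction. Between operations, the spine may be lengthened or shortened at its far end, which carries a pointer.

*Line 1.* The input vertex that receives number $i$ is represented by $\sigma(i)=\sigma_{\lfloor i/20\rfloor+1}$ and the *slot* $i\bmod20$. To load it, put a pointer on any non-hub vertex $v$. Guess its data label and record it in the label of the spine edge entering $\sigma(i)$. Then repeat the following operations any number of times.

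- Replace a data edge $vu$ by a *half edge* $\sigma(i)u$ that records its label and the slot of $i$.
- Walk a pointer to a spine vertex $\sigma$. Replace a half edge $\sigma v$ by a *loaded edge* $\sigma\sigma(i)$ that records the label and both slots. If $\sigma=\sigma(i)$, use the edge $\sigma_0\sigma(i)$ instead.

Finally either delete $v$, which checks the guessed label, or *keep* it. A kept vertex receives a flag with the guessed label and a *link* edge to $\sigma(i)$ that records its slot. Flags are never removed. Loading stops nondeterministically.

*Lines 2 and 3.* Line 2 merges parallel loaded edges with equal labels, which it finds by walking two pointers along the spine. For line 3, fix a pointer at some $\sigma_j$. A constant number of pointers, read as digits in base $j+1$, form a counter with increment, decrement and zero test. Overflow blocks. For $j=\lceil n^{1/3}\rceil$, such counters have any prescribed polynomial range, and so they simulate $O(\log n)$ bits of memory [9].

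*Bags.* A *bag* is a multiset of natural numbers. We use a constant number of bags, each with $C$ edge labels of its own. The number $C(j(j-1)/2+i)+\lambda$, with $i<j$ and $\lambda<C$, is stored as an edge $\sigma_i\sigma_j$ with label $\lambda$. Numbers below $X$ thus need a spine of length at most
$$\sqrt{2X/C}+1. \tag{1}$$
We can insert a number or remove it, blocking if it is absent.

Exact multiplicities are obtained by the counting idea of [12, 16]. Keep the cardinality of the bag in a register. For $x=0,1,2,\dots$, remove some copies of $x$, count them and put them back. Proceed only when the counts add up to the cardinality. Then every count is exact. Hence a logarithmic-space computation can read the sorted contents of a bag.

An *array of width $w$* is a bag that stores the value $y<2^w$ of cell $i$ as $i2^w+y$.

*Lines 4 and 5.* Any number of times, add one data item and one tally. An added isolated vertex receives the next number, and its label is recorded on the spine. An added edge joins two kept vertices, found through their links, and the corresponding loaded edge is added too. Then guess $e$ and add $e$ parameter edges.

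Next remove loaded edges one at a time, stopping nondeterministically. For an edge with number $x$ in the sense of Section 2, insert $2x$ into a bag, or $2x+1$ if the edge is double. The registers can now determine $V$, $E$ and $n$. Block if $e>n$ or if $n$ is below a fixed constant.

*Line 6.* For a constant $d$, put
$$w_1=b+d,\qquad w_2=\lceil\log n\rceil-2\lfloor\log\log n\rfloor+d,\qquad m^*=n-\frac V2-\frac n{\log n}\ge\frac n3 .$$
We have $m^*w_1\ge Eb-O(n)+dn/3$. By Lemma 1,
$$m^*w_2\ge s(n)-\tfrac V2\log n-n+dn/3\ge Eb-O(n)+dn/3 .$$
The implied constants do not depend on $d$. For large $d$, therefore, $m^*$ cells of either width hold $\mathrm{code}(G)$. Likewise, $n-n/\log n$ cells of width $w_2$ hold both tapes of $\mathcal A$.

Call $G$ *dense* if $4|\Lambda_0|V^2\le n$. Then $b=0$ and the code has $O(n)$ bits. Write it directly into an array of width $w_2$, and empty the old bag.

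Otherwise $V=\Omega(\sqrt n)$ and $n2^b=O(V^2)$. In this case block if a double edge is present, and proceed as follows.

1. Replace the edges $x_i$, in increasing order, by the numbers $((h_i+i)2^b+l_i)2^d$ in a new bag. Append $\lceil V/4\rceil$ numbers with the next larger high parts.
2. There are now at least $n/4$ numbers with distinct high parts. Their last $d$ bits can be changed without changing their order. For large $d$, these bits hold all of $\mathrm{code}(G)$ except the low parts. Write it there.
3. For $i=1,2,\dots$, replace the high part of the $i$-th number by $i$. This gives an array of width $w_1$ that holds the bits of the code at positions computable in logarithmic space.
4. Permute the bits so that the code comes first. This is done in place by rotating each cycle of the permutation when its least position is reached. Delete the unused cells.
5. Copy the code into a growing array of width $w_2$, deleting each old cell once it has been read.

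Lines 7 and 8 are immediate. New cells are added as $\mathcal A$ needs them.

*Proof of (a).* Consider a branch that ends in $F(U,Y,e)$. Auxiliary edges are inspected or removed only at hubs and spine vertices. An auxiliary edge of $Z$ would therefore survive. But $F$ has no auxiliary edge between non-hub vertices, so $G$ is a data graph.

The flags show that exactly the vertices of $U$ were kept, once each and with the right labels. In particular, no dummy or spine vertex was loaded, because line 1 could not have deleted it. The tallies show that line 4 added $|Y|$ data items. These persist, and $F$ has only $|Y|$ data items apart from the dummies. So the added items are $Y$, and no ordinary vertex or data edge of $Z$ is left. No half edge or loaded edge is left either.

Hence every vertex and edge of $G$ was recorded exactly once. All later routines give correct results unless they block. The tree therefore contains an accepting computation of $\mathcal A$ on $\mathrm{code}(G)$ and $e$.

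*Proof of (b).* Load the ordinary vertices first. Twenty deletions pay for one spine vertex and one spine edge, with 18 units to spare. So a constant $D$ suffices, and it also covers two kept vertices. If $|U|>2$, then $V$ is large and the earlier gains cover all kept vertices.

Choose $C$ after $d$. By (1), we can arrange that numbers of order $2^dV^2$ need spine length at most $V/20+1$, and that the array of width $w_2$ needs at most $n/(20\log n)+1$. Keep the spine as short as possible.

In the dense case pair exhaustively. There are at most $n/8$ distinct edge numbers, so at most $9n/16$ loaded edges remain, and lines 3–6 occupy at most $9n/16+o(n)$ units. In the other case do not pair. Up to $O(n^{1/3})$, the occupied size is then at most $E+V/4+V/10$ before the final copying, and at most $m^*+V/10+n/(10\log n)$ during it. In both cases line 7 occupies at most $n-9n/(10\log n)+O(n^{1/3})$ units.

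Each of these bounds is $n-\Omega(\sqrt n)$, while $|I(Z)|\ge n-m$. So enough spare edges are always present. At the end we discard the surplus. ∎

**Theorem 1.** *A class of graphs is defined by a size-bounded FGS program if and only if it is recognized by a nondeterministic in-place machine.*

**Theorem 2.** *For a class of graphs, the following are equivalent:*

*(i) it is defined by a weakly reducing FGS program;*

*(ii) it is listable;*

*(iii) it is recognized by an alternating in-place machine.*

*Proof of Theorems 1 and 2.* By Lemmas 2–4, it remains to turn a machine into a program. Take the moves of Lemma 5, and let $M$ be the size of the control unit with its $D$ spare edges.

Up to isomorphism, there are finitely many pairs $(U,Y)$ with $1\le|U|\le2M$ and $|Y|=M$. For each pair take a new predicate $q$ and the rules
$$
\begin{aligned}
p(z(U)+Y)&\leftarrow q(I(z(U))),\\
q(z'(\alpha,\beta,1,\dots,k)+L)&\leftarrow q(z'+R),\ q(z'+R'),\\
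q(z''(\alpha,\beta)+\text{spare edge})&\leftarrow q(z''(\alpha,\beta)),\\
q(F(U,Y,0))&\leftarrow{}.
\end{aligned}
$$
In the first rule, $U$ has its data labels in the head and its marks in the body. The second rule is included for every move and every labeling of $1,\dots,k$. Each of its term graphs contains $\delta$, which is not a port of $z'$. If $R=R'$, we keep only one body atom. The rules are weakly reducing, and they are size-bounded if the machine is nondeterministic.

The rules for $q$ preserve the number of vertices with auxiliary labels, and the fact has $|U|+2$ of them. So in a successful derivation the binding of $z$ contributes none. The rules then perform exactly the steps of the move system. The dummies ensure that $z'$ and $z''$ have items. By Lemma 5(a), only members of the class are derived.

A graph with many vertices has $M$ edges or $M$ isolated vertices. A large graph with boundedly many vertices has $M$ parallel edges. So Lemma 5(b) covers all but finitely many members of the class. Add those as facts. ∎

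## 5 Reducing the Number of Rules to Three

In this section $|\Sigma_0|=1$, while $\Lambda_0$ is arbitrary. A program *almost defines* $\mathcal L$ if it defines a subclass that contains all members of $\mathcal L$ with sufficiently many vertices.

One recursive rule will select its move from a table. The room for the table is obtained by removing $M$ equal items from the input. The difficulty is that this requires $2M+1$ marks, all of which the table must reach while having size less than $M$. We let the marks rotate past a small window.

**Lemma 6.** *For every alternating in-place machine $\mathcal A$ there are two weakly reducing rules and, for each $e$, a fact, with the following properties. These three rules derive $p(G)$ only if $G$ is a data graph that $\mathcal A$ accepts with parameter $e$ under some numbering. They derive it whenever $G$ has sufficiently many vertices and is so accepted under every numbering. If $\mathcal A$ is nondeterministic, the rules are size-bounded.*

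*Proof.* Take the moves of Lemma 5. Add an *idle* move, which removes and restores a dummy edge at $\delta$ and $c-1$ spare edges.

*The window.* Let $M=m_1\cdots m_k$ for large distinct primes $m_j$. Let $S\subseteq\mathbb Z_M$ consist of the residues divisible by some $m_j$. Then $|S|/M\le\sum_j1/m_j$. By the Chinese remainder theorem, any $k$ residues have a common translate lying in $S$.

Let $U=\{o\}\cup\{u_i,v_i:i\in\mathbb Z_M\}$. The *rotation* $\rho$ gives $u_i$ and $v_i$ the marks of $u_{i+1}$ and $v_{i+1}$. The *window* $W$ lists $\alpha,\beta,\delta$, then $k$ further ordinary vertices, the vertex $o$, and all $u_i,v_i$ with $i\in S$.

*The table.* The graph $T$ has one *entry* for each move. An entry contains three copies of $W$, called *layers*, which carry the items $L$, $R$ and $R'$. Each vertex of the first layer is joined to its two copies, and an apex is joined to all vertices of the layers. These *frame* edges have a new label. The apexes share an auxiliary label. The auxiliary label of a layer vertex tells only its layer and whether it is $\alpha$, $\beta$, $\delta$ or none of them. Thus $|T|=O(|W|)$, with a constant that depends only on the moves.

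Obtain $t$ from $T$ by replacing the $c$ items of each layer by $c$ variables on that layer, all with different labels. Let $X,X',X''$ be the sums of the variables on the three layers of one chosen entry.

Suppose that $t\theta\cong T$. Since $|t|=|T|$, every variable receives exactly one item. The isomorphism maps the frame onto itself. So it maps the chosen entry to some entry, preserves the layers and the positions $\alpha,\beta,\delta$, and permutes the other positions equally in all three layers. The non-frame edges of a layer can come only from its own variables, and its remaining variables receive isolated ordinary vertices. Hence $(X\theta,X'\theta,X''\theta)$ is a move, with $1,\dots,k$ placed in $W\setminus\{\alpha,\beta,\delta\}$. Conversely, every such placement of every move occurs.

*The rules.* Let $\Theta$ consist of two vertices joined by three spare edges. Let $P$ have three vertices $o',u',v'$ with distinct auxiliary labels, and $r=2|\Lambda_0|+1$ items. These are an isolated ordinary vertex and, for each data label, edges $o'u'$ and $u'v'$. Put $Y=\sum_i y(o,u_i,v_i)$. The rules are
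$$
\begin{aligned}
p(z(U)+Y)\ \leftarrow\ & q\bigl(I(z(U)),\,T,\,\Theta,\,y,\,P\bigr),\\
q\bigl(z'+X+\xi,\,t,\,\xi+\xi',\,y,\,P\bigr)\ \leftarrow\ & q\bigl(\rho(z'+X'+\text{spare edge}),\,T,\,\xi+\xi',\,y,\,P\bigr),\\
& q\bigl(\rho(z'+X''+\text{spare edge}),\,T,\,\xi+\xi',\,y,\,P\bigr),\\
q\bigl(F(U,Y,e),\,T,\,\Theta,\,y,\,y+y_2+\dots+y_r\bigr)\ \leftarrow\ &.
\end{aligned}
$$
The first arguments of the second rule have vertex set $W\cup U$. There the variables of $X,X',X''$ lie on $W$, the variable $\xi$ lies on the hubs, and $z'$ lies on all vertices except $\delta$. Variables in the third argument lie on the two vertices of $\Theta$. Those in the last two arguments lie on $o',u',v'$. The fact has $M$ tallies. For a nondeterministic machine, omit the second body atom.

The conditions on occurrences of variables hold by inspection. All atoms of the second rule have the same size. In the first rule, the head has size $|U|+1+M$ and the body has size $|U|+1+O(|W|)$. For large primes the body is the smaller one.

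*Soundness.* The table forces the second rule to perform a move. The third argument forces $\xi$ to be one or two spare edges, so the rule also discards at most one spare edge. It then rotates the marks. As in Section 4, the number of vertices with auxiliary labels is invariant, so $z$ contributes none.

The last argument of the fact forces $y$ to be one item of $P$. The fourth argument forces the first rule to have used the same item. The moves ignore marks, and $F(U,Y,e)$ is invariant under rotation. So we may undo the rotations and apply Lemma 5(a).

*Completeness.* A graph with many vertices has $M$ isolated vertices, a star with $M$ leaves, or a matching with $M$ edges. Indeed, without the last two it has fewer than $2M^2$ non-isolated vertices. So it matches the first head with $y$ an item of $P$, the unused marks being placed arbitrarily.

Follow the tree given by Lemma 5(b). Before each move, use idle moves to rotate its at most $k$ marked vertices into the window. Fill the unused ordinary positions with dummies. At least $c+1$ spare edges are present, so one is available for $\xi$. Idle moves also perform the discards. ∎

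**Theorem 3.** *Let $|\Sigma_0|=1$. Every class defined by a size-bounded (resp., weakly reducing) program is almost defined by a size-bounded (resp., weakly reducing) program with three rules. Two rules are not enough in either case.*

*Proof.* The first statement follows from Theorems 1 and 2 and Lemma 6.

For the second, let $\mathcal L$ consist of the edgeless graphs with $2^{2^j}$ vertices, $j\ge0$. It has a size-bounded program by Theorem 1. Suppose that at most two weakly reducing rules almost define it.

The sizes in $\mathcal L$ contain no infinite arithmetic progression. So in a usable rule for $p$, every variable occurs in the body, since otherwise we could add isolated vertices to its binding. In particular, facts for $p$ are ground. As $\mathcal L$ is infinite, the program consists of one fact and one non-fact rule for $p$, and all body atoms have the predicate of the fact.

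Suppose that this predicate is $p$. In every instance, the head is at most a constant times as large as the largest body atom. Consecutive derivable sizes then have bounded ratio, a contradiction.

Otherwise a derivation consists of a substitution for the rule and, for each body atom, a substitution for the fact. The first binds only isolated ordinary vertices. So every binding involved is one of finitely many graphs plus some isolated ordinary vertices. Fix these finite parts so that infinitely many sizes are still derived. The numbers of added isolated vertices form vectors that satisfy fixed linear equations. By Dickson's lemma, there are two such vectors $a\le a'$ that derive different sizes. The vectors $a+j(a'-a)$, $j\ge0$, then derive an infinite arithmetic progression of sizes, again a contradiction. ∎

## 6 Consequences: What the Hypothesis Spaces Contain

**Corollary 1.**

*(a) Every class recognizable nondeterministically with read-only input and $O(n)$ work space has a size-bounded program. Every class decidable in time $2^{O(n)}$ has a weakly reducing program.*

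*(b) The classes defined by weakly reducing programs are closed under complement within the data graphs.*

*(c) Some class decidable in time $2^{O(n\log n)}$ has no weakly reducing program.*

*(d) Weakly reducing programs define more classes than size-bounded ones, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*

*Proof.* The first part of (a) follows from Theorem 1. For the second part and for (b), run through all $2^{s(n)+O(n)}$ codes and apply Theorem 2.

For (c) and (d), encode binary words as graphs of linear size. Every listable class is decidable by a Turing machine in time $2^{\kappa n\log n}$, for an absolute constant $\kappa$. The time hierarchy theorem gives (c). For (d), take an EXPTIME-complete language decidable in time $2^{O(n)}$. It has a weakly reducing program by (a). A size-bounded program would put it in PSPACE, by Theorem 1 and Savitch's theorem. ∎

Part (a) covers every property expressible in monadic second-order logic over vertex and edge sets. Thus planarity, 3-colorability, Hamiltonicity and their negations all have size-bounded programs, although FGS has no negation.

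The question of [13] about TTSP graphs has a positive answer, and here an elementary program is available. These graphs arise from one edge between the terminals by subdividing and doubling edges [6]. Take those with at most two edges as facts. For all labels of $u$ and $w$, and a non-terminal vertex $v$, add the size-bounded rules
$$
\begin{aligned}
p(z(u,w)+uv+vw)&\leftarrow p(z(u,w)+uw),\\
p(z(u,w)+uw+uw)&\leftarrow p(z(u,w)+uw).
\end{aligned}
$$

The hypothesis spaces of [13] have fixed alphabets, whereas our auxiliary labels so far depend on the class. The parameter $e$ removes this dependence for a large family.

**Corollary 2.** *Let $|\Sigma_0|=1$ and fix a constant $\kappa$. There are fixed finite alphabets and two fixed size-bounded rules with the following property. Every class $\mathcal L$ recognizable nondeterministically with read-only input and $\kappa n$ bits of work space is almost defined by these two rules and one fact.*

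*Consequently, there is an $N$ such that no sample of $\mathcal L$ whose graphs all have at least $N$ vertices is inconsistent with every three-rule size-bounded program over these alphabets.*

*Proof.* Let $\mathcal A$ simulate the $e$-th nondeterministic machine with a binary work tape, rejecting if the simulation needs more than $(\kappa+1)n$ auxiliary cells. For a machine that recognizes $\mathcal L$ within $\kappa n$ bits, the simulation never accepts wrongly, and it is exact for large $n$. Apply Lemma 6. The resulting program agrees with $\mathcal L$ on every graph with sufficiently many vertices. ∎

For such a class, a refutation of the full space of size-bounded programs with at most $k\ge3$ rules must therefore rest on an example with fewer than $N$ vertices.

## 7 Concluding Remarks

We have characterized both families of programs used by KD-FGS. Their power is governed by the information content $s(n)$ of a graph, and on large graphs with one vertex label it is already attained by three rules. These rules are very large, so the results concern representability and give no efficient learning algorithm.

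The characterizations rely on auxiliary labels, and the expressive power without them remains open. We also do not know whether the size-bounded classes are closed under complement. The method of [12, 16] multiplies the space by a constant, which an in-place machine cannot afford.
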